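# Near-Optimal Regret for Differentially Private Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much revenue a seller must give up to keep valuations private while learning to price heterogeneous products. In the model of Tang, Ho and Liu (2020), each product has $d$ public features, valuations are linear in these features up to a private shock, and the seller observes only whether each of $T$ buyers purchases. Their $\epsilon$-differentially private algorithm has regret $\tilde{\mathcal O}(\sqrt{dT}/\epsilon)$. For the same model, we give an efficient $\epsilon$-differentially private algorithm with expected regret
$$\mathcal O\Big(d\log T+\frac{\sqrt{d\log(e/\epsilon)}}{\epsilon}\Big)$$
against adaptively chosen features. The first term is the non-private rate. The second does not depend on the horizon, and it grows only as $\sqrt d$ although the privacy guarantee is pure. We also determine the minimax regret for all $d$, $T$ and $\epsilon\le 1$, up to a factor $\sqrt{\min\{d,\log(e/\epsilon)\}}$ in the privacy term. Under concentrated differential privacy, our upper and lower bounds agree up to a constant.

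## 1 Introduction

Suppose a retailer offers a different product to each visitor and learns from sales what its features are worth. Every purchase influences her later prices, so someone who watches those prices may learn what a particular buyer was willing to pay. Differential privacy limits this leakage, but the required noise slows down learning.

Tang, Ho and Liu (2020) formalized this trade-off and proved a regret bound of $\tilde{\mathcal O}(\sqrt{dT}/\epsilon)$. Xu and Wang (2021) later showed that, without privacy, regret $\mathcal O(d\log T)$ is achievable in the same model. This raises the question of whether a private seller can keep the logarithmic rate, and at what additional cost.

Our main result is that she can, at an additive cost of order $\sqrt{d\log(e/\epsilon)}/\epsilon$. No factor of $\log T$ is hidden in this cost, and a cost of order $\sqrt d/\epsilon$ is necessary at long horizons. For fixed $d$, we obtain the exact rate $\Theta(\log T+\min\{1/\epsilon,T\})$. The same algorithm also has the dimension-free bound $\mathcal O\big(\sqrt T+(T\log(e/\epsilon)/\epsilon^2)^{1/3}\big)$.

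Our approach does not use tree-based aggregation. We convert each sale outcome into an approximately linear label and store it in a buffer. The buffer releases one noisy number whenever enough information has accumulated in some direction. Successive releases are orthogonal combinations of the labels, so a buyer's total influence does not grow with time. A robust filter turns the releases into prices. Finally, rare large jumps in the labels make Gaussian releases purely private.

## 2 Related Work

**Dynamic Pricing.** Logarithmic regret for parametric demand goes back to Broder and Rusmevichientong (2012). Javanmard and Nazerzadeh (2019) obtain it for stochastic contexts, and Xu and Wang (2021) for adversarial contexts. The closest work to ours is Tang et al. (2020), whose model and privacy definition we adopt. We know of no published private bound of order $o(\sqrt T)$ in that model.

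Chen, Simchi-Levi and Wang (2022) study generalized linear demand under approximate privacy. They obtain $\tilde{\mathcal O}(\sqrt{d^3T}/\epsilon)$ for adversarial contexts and $\tilde{\mathcal O}(d\sqrt T+d^2/\epsilon^2)$ for stochastic ones. They also protect contexts and learn the price sensitivity, so their problem differs from ours. Zhao, Jiang and Yu (2024) treat local privacy.

**Differentially Private Online Learning.** Jain, Kothari and Thakurta (2012) obtain polylogarithmic regret for quadratic losses under approximate privacy. Agarwal and Singh (2017) obtain an additive privacy cost for linear losses. Additive costs are also known for jointly private linear bandits (Chen et al., 2025; Zhou, 2026). Zhou calibrates noise to the regression geometry, and describes concurrent work of Saha et al. that groups observations by confidence width. We use both ideas; such grouping goes back to Auer (2002).

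Our privacy term has the same shape as the offline rates of Arora et al. (2022) for smooth generalized linear models under approximate privacy. For pure privacy we use the smoothing principle of Zou (2026), developed for offline query release.

## 3 Preliminaries and Framework

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\log_+=\max\{\log,0\}$. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ depend only on the distribution $F$ and the radius $W$ introduced below. Throughout, $0<\epsilon\le1$.

### 3.1 Contextual dynamic pricing framework

In round $t=1,\dots,T$, the seller sees a context $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and posts a price $p_t$. The buyer's valuation is
$$v_t=\mu_t+z_t,\qquad \mu_t=\langle x_t,\theta\rangle,$$
where $\theta$ is unknown and $\|\theta\|\le W$. The seller observes $y_t=\mathbb I\{v_t\ge p_t\}$ and earns $p_ty_t$. The context may depend on everything that happened before round $t$. The preference shock $z_t$ is independent of the past, of $x_t$ and of $p_t$. It has a known distribution function $F$ with density $f$.

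**Technical assumptions.** The upper bounds use only the following assumption. It is that of Tang et al., with the differentiability used in their analysis made explicit.

**Assumption 1.** $F$ is strictly increasing and twice continuously differentiable on $\mathbb R$, and both $F$ and $1-F$ are log-concave.

The lower bound needs a nondegeneracy condition.

**Assumption 2.** $(\log(1-F))''<0$ everywhere, and $I_F:=\sup f^2/(F(1-F))<\infty$.

Gaussian and logistic shocks satisfy both assumptions.

### 3.2 Objectives

**Differential privacy.** Two inputs are *neighbors* if they have the same contexts and differ in one shock, or equivalently in one valuation.

**Definition 1.** Let $\mathbb P,\mathbb P'$ be the laws of the whole price sequence on two neighbors. A policy is $(\epsilon,\delta)$-*differentially private* if $\mathbb P(E)\le e^\epsilon\mathbb P'(E)+\delta$ for all neighbors and events $E$. When $\delta=0$ it is $\epsilon$-*differentially private* ($\epsilon$-DP). It is $\frac{\epsilon^2}2$-*zCDP* (Bun and Steinke, 2016) if the Rényi divergences satisfy $D_\alpha(\mathbb P\|\mathbb P')\le\alpha\epsilon^2/2$ for all neighbors and all $\alpha>1$.

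**Seller's regret.** Let $\mathrm{Rev}(p,\mu)=p(1-F(p-\mu))$. Its maximizer in $p$ is
$$\Psi(\mu)=\mu+\Phi^{-1}(-\mu),\qquad\text{where }\ \Phi(v)=v-\frac{1-F(v)}{f(v)}.$$
Put $\mathrm{loss}(p,\mu)=\mathrm{Rev}(\Psi(\mu),\mu)-\mathrm{Rev}(p,\mu)$. The expected regret is
$$\mathsf{Regret}(T)=\mathbb E\sum_{t=1}^T\mathrm{loss}(p_t,\mu_t).$$

Let $M=2W+\Psi(0)$, and let $l_f$ and $u_f$ be the minimum and maximum of $f$ on $[-M,M]$. Lemma 6 in Appendix A shows that $l_f>0$. We use the constants
$$\eta=l_f/u_f,\qquad c=\eta/6,\qquad\gamma=1-3c=1-\eta/2.$$

## 4 Our Algorithm

We first describe the three tools on which the algorithm is built.

**Robust filtering.** We predict by least squares on the released observations, giving our own past predictions a *negative* weight. This is the indefinite quadratic form of $H^\infty$ filtering (Hassibi, Sayed and Kailath, 1996). It bounds total prediction error by total observation error, with a factor close to one.

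**Input smoothing.** Zou (2026) showed that a sparse perturbation of the input gives pure privacy when the log-likelihood of the output has bounded curvature in each input coordinate. We prove and use a lattice version of this principle. Our jumps need only have bounded variance, rather than be absent with high probability. This is why they cost $\log(e/\epsilon)$ instead of $\log T$.

**Spectral buffer protocol.** A buffer receives triples $(x_s,Y_s,H_s)$, consisting of a context, a label and a positive definite matrix. When its stored Gram matrix exceeds $cH_s$ in some direction, it removes that direction and returns it as a single observation $(w,r)$. Removing heavy directions is familiar from matrix sketching (Ghashami et al., 2016; Yin et al., 2024). Here we also need to control the influence of each label. Appendix B gives the protocol and proves the following lemma.

**Lemma 1 (Buffer).** *Suppose a buffer receives $(x_s,Y_s,H_s)_{s\le n}$, with $\|x_s\|\le1$ and $0\prec H_1\preceq\dots\preceq H_n$, and returns $(w_i,r_i)_{i\le K}$. Put $h_s=x_s^\top H_s^{-1}x_s$. Then $r=UY$ for a matrix $U\in\mathbb R^{K\times n}$, with $U_{is}=0$ if input $s$ arrives after output $i$. The matrix $U$, the vectors $w_i$ and the output times are determined by $(x_s,H_s)_{s\le n}$. Moreover:*

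*(a) After call $s$, $\ \sum_{s'\le s}x_{s'}x_{s'}^\top-\sum_{i\text{ returned so far}}w_iw_i^\top\preceq cH_s$.*

*(b) $UU^\top=I$ and $w_i=\sum_sU_{is}x_s$.*

*(c) $\sum_iU_{is}^2\le h_s/c$ for every $s$, and $K\le\sum_sh_s/c$.*

*(d) For every $\zeta\in\mathbb R^n$,*
$$c\|U\zeta\|^2\le\sum_s\big(h_s\zeta_s^2+2\zeta_s\,x_s^\top H_s^{-1}S_{s-1}\big),$$
*where $S_{s-1}$ depends only on $(x_{s'},\zeta_{s'},H_{s'})_{s'<s}$ and $\|S_{s-1}\|\le\sqrt n\|\zeta\|$.*

### 4.1 Our private pricing algorithm

**A linear formulation.** In round $t$ we form an estimate $a_t\in[-W,W]$ of $\mu_t$ and post $p_t=\Psi(a_t)$. We then define the label
$$Y_t=a_t+\frac{y_t+L\kappa_t-1+F(p_t-a_t)}{u_f},\tag{1}$$
where $L\kappa_t$ is a mean-zero jump specified below. This residual correction is in the spirit of GLM-tron (Kakade et al., 2011). The label is biased, but its bias is at most a fraction $1-\eta$ of the error of $a_t$.

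**Levels.** Fix $\lambda\ge2$, and let
$$A_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad \ell_t=x_t^\top A_t^{-1}x_t,\qquad\tau_j=16^{1-2^j}.$$
If $x_t\ne0$, its *level* $j(t)$ is the unique $j\ge0$ with $\tau_{j+1}<\lambda\ell_t\le\tau_j$. Each level has its own buffer, created when first needed. Define
$$G_{j,t}=\sum_{s\le t:\,j(s)=j}x_sx_s^\top,\qquad H_t=G_{j(t),t}+2^{-j(t)}A_t.$$
Buyers at higher levels have less influence and need less noise.

**Differentially private solutions.** Set
$$\Delta_j^2=\frac{8^{-j}}{c\lambda u_f^2},\qquad \bar K_j=\frac{12\cdot2^jd}{c},\qquad\Lambda=4\log(e/\epsilon),\qquad L=\frac{2\Lambda}\epsilon.$$
The algorithm uses one of three noise options. All draws are fresh and independent. The last column defines a parameter $\sigma$ used in the analysis.

| Option | Jump $\kappa_t\in\mathbb Z$ | Noise $\xi$ on a level-$j$ output | $\sigma^2$ |
|---|---|---|---|
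| Jump | $\Pr(\kappa_t=n)\propto e^{-\Lambda\lvert n\rvert}$ | $\mathsf N(0,\Delta_j^2L/\epsilon)$ | $\log(e/\epsilon)/\epsilon^2$ |
| Laplace | $0$ | Laplace with scale $\Delta_j\bar K_j^{1/2}/\epsilon$ | $d/\epsilon^2$ |
| Gaussian | $0$ | $\mathsf N(0,\Delta_j^2/\epsilon^2)$ | $1/\epsilon^2$ |

**Algorithm 1: Buffered Private Pricing**

*Input:* $\lambda\ge2$ and a noise option. Initialize $Q=\lambda I$ and $\omega=0$. For $t=1,2,\dots$:

1. Compute $\hat a_t=x_t^\top Q^{-1}\omega$, and let $a_t$ be its projection onto $[-W,W]$. Post $p_t=\Psi(a_t)$, observe $y_t$, and form $Y_t$ by (1). If $x_t=0$, go to the next round.
2. Set $Q\leftarrow Q-\gamma x_tx_t^\top$ and $\omega\leftarrow\omega-\gamma\hat a_tx_t$.
3. Pass $(x_t,Y_t,H_t)$ to buffer $j(t)$.
4. For each returned pair $(w,r)$, draw $\xi$ and put $o=r+\xi$. Set $Q\leftarrow Q+ww^\top$ and $\omega\leftarrow\omega+ow$.

By Lemma 1(b) there are at most $T$ outputs. The whole run therefore solves $\mathcal O(T)$ linear systems and eigenvalue problems of size $d$.

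## 5 Analysis on Privacy and Regret

To state the result for all parameter ranges, let $k=\min\{d,\lfloor\sqrt T\rfloor\}$ and define
$$\mathsf N=k\log\frac{eT}{k^2},\qquad \mathsf P(\sigma)=\min\big\{\sigma\sqrt d,\ (\sigma^2T)^{1/3}\big\},\qquad \mathsf R(\sigma)=\mathsf N+\min\{\mathsf P(\sigma),T\}.$$

**Theorem 1 (Main result).** *Let Assumption 1 hold, and put $\sigma_\epsilon=\epsilon^{-1}\sqrt{\min\{d,\log(e/\epsilon)\}}$.*

1. *There is an $\epsilon$-DP policy with regret $\mathcal O(\mathsf R(\sigma_\epsilon))$.*
2. *There is an $\frac{\epsilon^2}2$-zCDP policy with regret $\mathcal O(\mathsf R(1/\epsilon))$.*
3. *If Assumption 2 also holds, every policy of either kind has worst-case regret $\Omega(\mathsf R(1/\epsilon))$.*

Parts 1 and 2 follow from Theorems 2 and 3, using the better of the Jump and Laplace options for part 1. Part 3 follows from Theorem 4.

Both upper bounds rely on a deterministic estimate for the levels. Write $h_t=x_t^\top H_t^{-1}x_t$ and $m_j=\sum_{t:\,j(t)=j}h_t$.

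**Lemma 2 (Levels).** *For every context sequence,*
$$h_t\le\frac{8^{-j(t)}}\lambda,\qquad m_j\le12\cdot2^jd,\qquad\sum_jm_j\le\bar m:=\min\Big\{\frac T\lambda,\ 13d\Big(2+\log_+\frac T{d\lambda}\Big)\Big\}.$$

*Proof.* At level $j$ we have $H_t\succeq2^{-j}A_t$, so $h_t\le2^j\tau_j/\lambda$. Since $\tau_j\le16^{-j}$, this gives the first claim and $\sum_jm_j\le T/\lambda$.

We next use the standard potential bound (Hazan, Agarwal and Kale, 2007). If $V_s=\lambda' I+\sum_{s'\le s}x_{s'}x_{s'}^\top$, then
$$\sum_{s\le n}x_s^\top V_s^{-1}x_s=\sum_{s\le n}\Big(1-\frac{\det V_{s-1}}{\det V_s}\Big)\le\log\frac{\det V_n}{\det V_0}\le d\log\Big(1+\frac n{d\lambda'}\Big).\tag2$$
Let $n_j$ be the number of rounds at level $j$, and put $z=n_j/(d\lambda)$. Since $A_t\succeq\lambda I+G_{j,t}$, applying (2) to these rounds gives
$$dz\,\tau_{j+1}\le\sum_{t:\,j(t)=j}\ell_t\le d\log(1+z)\le d\sqrt z.$$
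Hence $z\le\tau_{j+1}^{-2}$. Since $H_t\succeq2^{-j}\lambda I+G_{j,t}$, a second use of (2) gives
$$m_j\le d\log(1+2^j\tau_{j+1}^{-2})\le(17\log2)\,2^jd\le12\cdot2^jd.$$

Finally, let $J\ge0$ be the least integer with $\tau_J\le d\lambda/T$. Minimality gives $2^J\le2+\log_+(T/(d\lambda))$. The levels below $J$ contribute at most $12\cdot2^Jd$ to $\sum_jm_j$. Because $2^j\tau_j$ is decreasing, the other levels contribute at most $T2^J\tau_J/\lambda\le2^Jd$. ∎

### 5.1 Privacy guarantee

List the outputs of all buffers in time order, and let $U$ now denote their joint coefficient matrix, with one column per round. Different buffers use disjoint rounds, so $UU^\top=I$ still holds. Let $K_j$ be the number of outputs at level $j$. Lemmas 1(c) and 2 give
$$\frac1{u_f^2}\sum_iU_{is}^2\le\Delta_{j(s)}^2,\qquad K_j\le\frac{m_j}c\le\bar K_j.\tag3$$
The first inequality bounds the effect of one sale on all present and future outputs together.

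**Theorem 2 (Privacy guarantee).** *For every $\lambda\ge2$, Algorithm 1 is $\epsilon$-DP with the Jump or Laplace option, and $\frac{\epsilon^2}2$-zCDP with the Gaussian option.*

The proof is in Appendix B.1.

### 5.2 Regret guarantee

Let $\mathsf{Error}(T)=\sum_t(a_t-\mu_t)^2$. The proof has four steps.

- **Step 1** bounds $\mathsf{Error}(T)$ by the errors of the released observations.
- **Step 2** absorbs the bias of the labels.
- **Step 3** bounds the remaining noise.
- **Step 4** chooses $\lambda$ and converts error into regret.

**Step 1.** The filter satisfies a pathwise inequality.

**Lemma 3.** *The matrix $Q$ is always positive definite, and*
$$\gamma\,\mathsf{Error}(T)\le\lambda W^2+\sum_i(o_i-\langle w_i,\theta\rangle)^2.$$

*Proof.* At the start of round $t$, summing Lemma 1(a) over levels gives
$$\sum_{s<t}x_sx_s^\top-\sum_iw_iw_i^\top\preceq c\sum_{j\ge0}(G_{j,t-1}+2^{-j}A_{t-1})\preceq3cA_{t-1}.$$
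Therefore $Q\succeq(1-3c)A_{t-1}-\gamma(A_{t-1}-\lambda I)=\gamma\lambda I$. After line 2 we still have $Q\succeq\gamma(\lambda-1)I\succ0$, and line 4 only increases $Q$.

At any moment, consider the following function, with sums over the terms processed so far:
$$\mathcal L(\vartheta)=\lambda\|\vartheta\|^2+\sum_i(o_i-\langle w_i,\vartheta\rangle)^2-\gamma\sum_s(\hat a_s-\langle x_s,\vartheta\rangle)^2.$$
It equals $\vartheta^\top Q\vartheta-2\langle\omega,\vartheta\rangle$ plus a constant. So it is strictly convex, with minimizer $Q^{-1}\omega$.

Initially its minimum is zero. Line 2 subtracts a term whose value and gradient vanish at the current minimizer. The function remains convex, so its minimum is unchanged. Line 4 adds nonnegative terms. Hence $\mathcal L(\theta)\ge0$ at the end. The claim follows because $|a_t-\mu_t|\le|\hat a_t-\mu_t|$. ∎

**Step 2.** Let $\mathcal F_t$ contain everything before round $t$, together with $x_t$. Write
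$$Y_t=\mu_t+b_t+\zeta_t,\qquad b_t=\mathbb E[Y_t\mid\mathcal F_t]-\mu_t.$$

**Lemma 4.** *On every sample path,*
$$\mathsf{Error}(T)\le\frac{2\lambda W^2}\eta+\frac2{\eta^2}\|U\zeta+\xi\|^2.$$

*Proof.* We have $\mathbb E[y_t\mid\mathcal F_t]=1-F(p_t-\mu_t)$. By Lemma 6, both $p_t-a_t$ and $p_t-\mu_t$ lie in $[-M,M]$. The mean value theorem gives some $\bar f\in[l_f,u_f]$ with
$$b_t=a_t-\mu_t+\frac{F(p_t-a_t)-F(p_t-\mu_t)}{u_f}=\Big(1-\frac{\bar f}{u_f}\Big)(a_t-\mu_t).$$
Thus $\|Ub\|\le\|b\|\le(1-\eta)\sqrt{\mathsf{Error}(T)}$.

By Lemma 1(b), $o_i-\langle w_i,\theta\rangle=(Ub+U\zeta+\xi)_i$. The triangle inequality and convexity of the square give
$$\sum_i(o_i-\langle w_i,\theta\rangle)^2\le(1-\eta)\,\mathsf{Error}(T)+\frac1\eta\|U\zeta+\xi\|^2.$$
Substitute this into Lemma 3 and use $\gamma-(1-\eta)=\eta/2$. ∎

**Step 3.** With adaptive contexts, $U$ may depend on $\zeta$. Lemma 1(d) handles this dependence.

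**Lemma 5.** *For each noise option,*
$$\mathbb E\|U\zeta\|^2=\mathcal O(\bar m),\qquad\mathbb E\|\xi\|^2=\mathcal O\Big(\frac{\sigma^2}\lambda\min\Big\{d,\frac T\lambda\Big\}\Big).$$

*Proof.* Under the Jump option, $e^{-\Lambda}=(\epsilon/e)^4$ and $\epsilon\log(e/\epsilon)\le1$, so
$$\mathrm{Var}(L\kappa_t)=\frac{2L^2e^{-\Lambda}}{(1-e^{-\Lambda})^2}\le\frac{128\,\epsilon^2\log^2(e/\epsilon)}{e^4(1-e^{-4})^2}\le3.$$
Hence $\mathbb E[\zeta_t^2\mid\mathcal F_t]\le4/u_f^2$ under all three options.

Fix a level $j$ and apply Lemma 1(d) to its buffer. The event $\{j(t)=j\}$, the number $h_t$ and the coefficient of $\zeta_t$ in the cross term are $\mathcal F_t$-measurable. That coefficient is square integrable, since $H_t\succeq2^{-j}\lambda I$ and $\|S\|\le\sqrt T\|\zeta\|$. So the cross terms have mean zero, and level $j$ contributes at most $4\,\mathbb Em_j/(cu_f^2)$ to $\mathbb E\|U\zeta\|^2$. Summing over $j$ proves the first bound.

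By the table, each level-$j$ noise variable has variance $\mathcal O(\sigma^24^{-j}/\lambda)$. It is drawn after the decision to output. Therefore, by (3),
$$\mathbb E\|\xi\|^2=\mathcal O\Big(\frac{\sigma^2}\lambda\sum_j4^{-j}\,\mathbb EK_j\Big)=\mathcal O\Big(\frac{\sigma^2}\lambda\,\mathbb E\sum_j4^{-j}m_j\Big).$$
Lemma 2 bounds the last sum by $\min\{24d,T/\lambda\}$. ∎

**Step 4.** We now combine the estimates.

**Theorem 3 (Regret guarantee).** *Under Assumption 1, for every $\theta$ and every adaptive choice of contexts, Algorithm 1 with $\lambda=2+k+\mathsf P(\sigma)$ has*
$$\mathsf{Regret}(T)=\mathcal O(\mathsf R(\sigma)).$$
*With $\lambda=2+d+\sigma\sqrt d$, it does not need to know $T$, and for every $T$,*
$$\mathsf{Regret}(T)=\mathcal O\big(d\log(e+T/d^2)+\sigma\sqrt d\big).$$

*Proof.* Lemma 6(a) gives $\mathsf{Regret}(T)=\mathcal O(\mathbb E\,\mathsf{Error}(T))$. By Lemmas 4 and 5,
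$$\mathsf{Regret}(T)=\mathcal O\Big(\lambda+\bar m+\min\Big\{\frac{\sigma^2d}\lambda,\frac{\sigma^2T}{\lambda^2}\Big\}\Big).$$
The second claim follows by substitution.

For the first claim, note that $\lambda\ge k$ and $1\le k\le\mathsf N$. If $k=d$, then $\bar m\le26\,\mathsf N$. Otherwise $k\ge\sqrt T/2$, and $\bar m\le T/k\le4\,\mathsf N$. Since $\lambda\ge\mathsf P(\sigma)$, the last term is at most $\mathsf P(\sigma)$, whichever expression attains the minimum defining $\mathsf P(\sigma)$. The regret is thus $\mathcal O(\mathsf N+\mathsf P(\sigma))$. It is also $\mathcal O(T)$, because $\mathsf{Error}(T)\le4W^2T$. ∎

## 6 Lower Bound

The lower bound uses contexts fixed in advance, and it also covers approximate privacy. Its second half is a coupling form of Assouad's method (Acharya, Sun and Zhang, 2021), applied to a coordinate design in the spirit of Arora et al. (2022).

**Theorem 4.** *Let Assumptions 1 and 2 hold. If a policy is $\frac{\epsilon^2}2$-zCDP, or $(\epsilon,\delta)$-differentially private with $\delta\le\epsilon$, then its regret is $\Omega(\mathsf R(1/\epsilon))$ for some $\theta$ and some context sequence.*

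*Proof.* By Lemma 6(b), each price defines an estimate $a(p_t)$ with $\mathrm{loss}(p_t,\mu_t)=\Omega((a(p_t)-\mu_t)^2)$. It suffices to bound the total squared error from below under a prior on $\theta$. In both constructions, unused coordinates of $\theta$ and unused contexts are zero.

**The statistical term.** Present each of the basis vectors $e_1,\dots,e_k$ for $n=\lfloor T/k\rfloor$ rounds. Put $\rho=W/\sqrt k$. Draw $\theta_1,\dots,\theta_k$ independently from the density $\rho^{-1}\cos^2(\pi u/(2\rho))$ on $[-\rho,\rho]$.

For this prior, the van Trees inequality (Gill and Levit, 1995) states the following. If a finite experiment has positive, continuously differentiable probabilities and Fisher information at most $I$, then every estimator has Bayes squared error at least $1/(I+\pi^2/\rho^2)$.

Condition on the policy's random seed and on the coordinates other than $i$. The score for $\theta_i$ of the sale history is a sum of martingale differences. Only rounds with context $e_i$ contribute, each with variance at most $I_F$. The total Bayes error is therefore at least
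$$k\sum_{s=0}^{n-1}\frac1{sI_F+\pi^2k/W^2}\ge\frac k{I_F}\log\Big(1+\frac{I_FW^2T}{2\pi^2k^2}\Big)=\Omega(\mathsf N),$$
where the last step uses $T\ge k^2$.

**The privacy term.** On neighbors, the price laws are within total variation $2\epsilon$. Indeed, Pinsker's inequality gives $\epsilon/2$ under zCDP, and $(\epsilon,\delta)$-privacy gives $\epsilon/2+\delta$.

Let $V_f$ be as in Lemma 6(c), and put $n_0=1/(4\epsilon V_fW)$. Take integers $1\le d'\le d$ and $n\ge0$ with
$$d'n\le T,\qquad n\le n_0\sqrt{d'}.$$
Present each of $e_1,\dots,e_{d'}$ for $n$ rounds. Draw $\theta_1,\dots,\theta_{d'}$ independently and uniformly from $\{\pm\rho\}$, where now $\rho=W/\sqrt{d'}$.

Flipping $\theta_i$ shifts $n$ valuations by $2\rho$. By Lemma 6(c), the two valuation sequences can be coupled to differ in at most $nV_f\rho$ entries in expectation. By the triangle inequality, the two price laws are within total variation $2\epsilon nV_f\rho\le1/2$.

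Since $(a-\rho)^2+(a+\rho)^2\ge2\rho^2$ for all $a$, each round with context $e_i$ has Bayes error at least $\rho^2/2$. The total is at least $d'n\rho^2/2=W^2n/2$.

If $T\le n_0$, take $d'=1$ and $n=T$. Otherwise take $d'=\min\{d,\lfloor(T/n_0)^{2/3}\rfloor\}$ and $n=\lfloor n_0\sqrt{d'}\rfloor$. Both choices are feasible, and
$$n+1\ge\min\big\{T,\ n_0\sqrt d,\ (n_0^2T)^{1/3}/\sqrt2\big\}=\Omega\big(\min\{\mathsf P(1/\epsilon),T\}\big).$$
The worst-case regret is $\Omega(\max\{\mathsf N,n\})$. Since $\mathsf N\ge1$, this is $\Omega(\mathsf R(1/\epsilon))$. ∎

## 7 Discussion: Nonlinear Valuation

Tang et al. also consider valuations $v_t=\psi(\langle\phi(x_t),\theta\rangle+z_t)$. Suppose that $\|\phi\|\le1$ and that $\psi$ is positive, strictly increasing and twice continuously differentiable. Suppose also that $q\mapsto\psi(q)(1-F(q-\mu))$ has a global maximizer $\tilde\Psi(\mu)$ that is Lipschitz on $[-W,W]$.

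Run Algorithm 1 on the contexts $\phi(x_t)$ and post $\psi(\tilde\Psi(a_t))$. Use $\tilde\Psi(a_t)$ in place of $p_t$ in (1), and take $M=W+\max_{[-W,W]}|\tilde\Psi|$. A sale occurs exactly when $\langle\phi(x_t),\theta\rangle+z_t\ge\tilde\Psi(a_t)$, so the privacy proof and Steps 1–3 are unchanged. Taylor's theorem at the maximizer bounds the revenue loss by $\mathcal O((a_t-\langle\phi(x_t),\theta\rangle)^2)$. Theorems 2 and 3 therefore hold in this model, with constants that also depend on $\psi$.

## 8 Conclusion and Future Work

With public contexts, privacy adds a term to the optimal non-private regret that stays bounded as the horizon grows. We determined the minimax regret up to a constant under zCDP, and under pure privacy whenever $d$ or $\epsilon$ is fixed.

For pure privacy in general, a factor of at most $\sqrt{\min\{d,\log(e/\epsilon)\}}$ remains in the privacy term, and we do not know whether it is necessary. We have not optimized the dependence on $F$ and $W$. Our buffers also rely on the contexts being public, so protecting contexts would need a different method.

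## A Properties of Optimal Pricing Function

The facts about $\Phi$ and $\Psi$ below are standard; see Javanmard and Nazerzadeh (2019).

**Lemma 6.** *Under Assumption 1, $f>0$ and $\Psi(\mu)$ maximizes $\mathrm{Rev}(\cdot,\mu)$. Moreover:*

*(a) For $a,\mu\in[-W,W]$, we have $|\Psi(a)-\mu|\le M$ and $\mathrm{loss}(\Psi(a),\mu)=\mathcal O((a-\mu)^2)$.*

*(b) If Assumption 2 also holds, there is a continuous map $a:\mathbb R\to[-W,W]$ with $\mathrm{loss}(p,\mu)=\Omega((a(p)-\mu)^2)$ for all $p\in\mathbb R$ and $|\mu|\le W$.*

*(c) $V_f=\int|f'|$ is finite, and the laws of $z_t$ and $z_t+u$ are within total variation $V_f|u|/2$.*

*Proof.* The ratio $f/F$ is nonincreasing. A zero of $f$ would therefore make $F$ eventually constant, so $f>0$.

The hazard rate $\mathrm{haz}=f/(1-F)$ is nondecreasing. Hence $\Phi'=1+\mathrm{haz}'/\mathrm{haz}^2\ge1$, and $\Phi$ is a bijection of $\mathbb R$. With $v=\Phi^{-1}(-\mu)$,
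$$\Psi(\mu)=1/\mathrm{haz}(v)>0,\qquad\Psi'(\mu)=1-1/\Phi'(v)\in[0,1).$$
So $\mathcal I=[\Psi(-W),\Psi(W)]$ lies in $(0,\Psi(0)+W]$, which gives $|\Psi(a)-\mu|\le M$. Next,
$$\partial_p\mathrm{Rev}(p,\mu)=-f(p-\mu)\big[\Phi(p-\mu)-\Phi(\Psi(\mu)-\mu)\big].$$
Thus revenue increases up to $\Psi(\mu)$ and decreases afterwards. Integrating, for $p\in\mathcal I$ and $|\mu|\le W$,
$$\frac{l_f}2(p-\Psi(\mu))^2\le\mathrm{loss}(p,\mu)\le\frac{u_f}2\Big(\max_{[-M,M]}\Phi'\Big)(p-\Psi(\mu))^2.$$
Since $\Psi$ is 1-Lipschitz, (a) follows.

Under Assumption 2, $\mathrm{haz}'>0$, so $\Psi'$ has a positive minimum on $[-W,W]$. Let $a(p)$ be $\Psi^{-1}$ of the projection of $p$ onto $\mathcal I$. Projection does not decrease revenue, so (b) follows.

To the right of the median, $f=F\cdot(f/F)$ is a product of bounded monotone functions. To the left, so is $f=(1-F)\cdot\mathrm{haz}$. Hence $V_f<\infty$. Finally, $\int|f(v)-f(v-u)|\,dv\le V_f|u|$, which gives (c). ∎

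## B The Spectral Buffer Protocol

**Algorithm 2: Spectral Buffer**

*State:* a matrix $B$ and a vector $S$, both initially zero. On input $(x,Y,H)$:

1. Set $B\leftarrow B+xx^\top$ and $S\leftarrow S+Yx$.
2. While $B\not\preceq cH$:
   - Choose, by a fixed measurable rule depending on $(B,H)$, a vector $g$ and a number $\beta>c$ with $Bg=\beta Hg$ and $g^\top Bg=1$.
   - Output $w=Bg$ and $r=\langle g,S\rangle$.
   - Set $B\leftarrow B-ww^\top$ and $S\leftarrow S-rw$.

*Proof of Lemma 1.* At any moment, let $X$ have the contexts received so far as rows, and let $Y$ list their labels. We construct $U$ row by row. With $\Pi=I-U^\top U$, we maintain
$$UU^\top=I,\qquad B=X^\top\Pi X,\qquad S=X^\top\Pi Y.\tag4$$
An insertion appends a zero column to $U$ and preserves (4).

At an output, put $u=\Pi Xg$. Since $\Pi$ is an orthogonal projection,
$$\|u\|^2=g^\top Bg=1,\qquad Uu=0,\qquad X^\top u=w,\qquad\langle u,Y\rangle=r.$$
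Appending the row $u^\top$ to $U$ replaces $\Pi$ by $\Pi-uu^\top$, so (4) is preserved. The rows stay orthonormal, so there are never more outputs than inputs and the loop terminates. Neither $u$ nor the loop condition involves the labels. This proves (a), (b) and the statements preceding them.

For (d), run the buffer with labels $\zeta$, and let $S_s$ be its vector after call $s$. By (4), $\|S_s\|\le\sqrt n\|\zeta\|$. We track the nonnegative potential $S^\top H^{-1}S$, which starts at zero.

- Replacing $H_{s-1}$ by $H_s$ cannot increase it.
- Inserting input $s$ adds $h_s\zeta_s^2+2\zeta_sx_s^\top H_s^{-1}S_{s-1}$.
- At an output, write $S=S'+rw$. We have $\langle g,w\rangle=1$, $\langle g,S'\rangle=0$ and $H^{-1}w=\beta g$. So the potential falls by exactly $\beta r^2\ge cr^2$.

Summing these changes proves (d).

For (c), take $\zeta$ to be the $s$-th basis vector. Then $S_{s-1}=0$, and (d) gives $c\sum_iU_{is}^2\le h_s$. Summing over $s$ bounds $K=\sum_{i,s}U_{is}^2$. ∎

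### B.1 Proof of Privacy Guarantee

Fix the contexts. The levels, the output times, the vectors $w_i$ and the matrix $U$ are then deterministic. All prices are functions of the noisy outputs $o=(o_i)$, so it suffices to prove privacy of $o$.

Fix also the valuations and the jumps. A value of $o$ determines each $a_t$, $p_t$, $y_t$ and $Y_t$, using only outputs from rounds before $t$. Hence $r_i(o)=\sum_tU_{it}Y_t$ depends only on $o_1,\dots,o_{i-1}$. If $\varphi_i$ is the density of $\xi_i$, the density of $o$ is
$$\prod_i\varphi_i\big(o_i-r_i(o)\big).\tag5$$

Now change the valuation in round $s$, keeping $o$ fixed. If $x_s=0$, the label is unused and (5) does not change. Otherwise let $j=j(s)$. All estimates and prices stay the same, as does $Y_t$ for $t\ne s$. Only $y_s$ can change, and by at most one. By (3), the new means $r'(o)$ differ from $r(o)$ only at level $j$, and
$$\|r(o)-r'(o)\|\le\Delta_j.\tag6$$

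**Laplace option.** Level $j$ has at most $\bar K_j$ outputs, so (6) gives $\|r(o)-r'(o)\|_1\le\bar K_j^{1/2}\Delta_j$. The density (5) therefore changes by a factor of at most $e^\epsilon$.

**Gaussian option.** Let $\alpha>1$. Completing the square and using (6),
$$\prod_i\varphi_i(o_i-r_i)^\alpha\varphi_i(o_i-r_i')^{1-\alpha}\le e^{\alpha(\alpha-1)\epsilon^2/2}\prod_i\varphi_i\big(o_i-\alpha r_i-(1-\alpha)r_i'\big).$$
The last product integrates to one, because its $i$-th mean depends only on $o_1,\dots,o_{i-1}$. Hence $D_\alpha\le\alpha\epsilon^2/2$.

**Jump option.** Fix $o$ and all jumps except $\kappa_s$. Let $q(y)$ be the value of (5) when a real number $y$ is substituted for $y_s+L\kappa_s$. Then $q$ is positive and bounded, and $\log q(y)$ equals $-\chi y^2/2$ plus an affine function of $y$. By (3),
$$0\le\chi=\frac{\sum_iU_{is}^2/u_f^2}{\Delta_j^2L/\epsilon}\le\frac\epsilon L.$$
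After averaging over $\kappa_s$, the density is a fixed multiple of $\bar q(y_s)$, where
$$\bar q(y)=\sum_{n\in\mathbb Z}e^{-\Lambda|n|}\,q(y+Ln).$$
Shifting the summation index shows that $\bar q(y\pm L)\le e^\Lambda\bar q(y)$. Since $\log q$ is quadratic, we also have the identity
$$q(y\pm1)=e^{\chi(L-1)/2}\,q(y)^{1-1/L}\,q(y\pm L)^{1/L}.$$
Apply this identity at each point $y+Ln$ and sum. As $L>1$, Hölder's inequality gives
$$\bar q(y\pm1)\le e^{\chi L/2}\,\bar q(y)^{1-1/L}\,\bar q(y\pm L)^{1/L}\le e^{\chi L/2+\Lambda/L}\,\bar q(y)\le e^\epsilon\,\bar q(y).$$
This holds for every $o$ and every value of the other jumps. Averaging over those jumps and integrating over any event proves $\epsilon$-differential privacy. ∎
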